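# Contraction Invariance in Place of Compactness for Primal and Dual Generalized Vector Equilibrium Problems, With Applications to Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's existence theorem for primal and dual generalized vector equilibrium problems uses a KKM map that carries compact sets into compact sets. We show that in Banach spaces this compactness can be replaced by an invariance property: each dual inequality is preserved along the segments generated by a contraction that depends continuously on the test point. In this new case the test points come from a weakly compact convex set, and the violated inequalities form convex sets and satisfy a local uniformity condition. The unknown may range over any closed convex set, and the dual sets need not be convex, star-shaped or weakly closed. Our main theorem, stated under maximal pseudomonotonicity, also contains Lin's theorem after a correction that we show to be needed. We apply the method to the feasibility of nonconvex semi-infinite programs and to a minimax inequality.

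**Key words:** Generalized vector equilibrium problem, KKM map, Maximal pseudomonotone, Contraction, Semi-infinite programming

## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Hausdorff topological vector space $E$, and let $Z$ be another such space. Let $F,G:X\times X\multimap Z$ be multivalued maps. For $x\in X$, let $C(x)$ and $D(x)$ be proper closed convex cones in $Z$. Each row of the following table defines a primal and a dual problem, which ask for an $x\in X$ satisfying the stated relation for all $y\in X$.

| Type | Primal relation | Dual relation |
|---|---|---|
| strong I | $F(x,y)\subseteq C(x)$ | $G(y,x)\subseteq -D(x)$ |
| strong II | $F(x,y)\cap C(x)\ne\emptyset$ | $G(y,x)\cap(-D(x))\ne\emptyset$ |
| weak I | $F(x,y)\nsubseteq-\operatorname{int}C(x)$ | $G(y,x)\nsubseteq\operatorname{int}D(x)$ |
| weak II | $F(x,y)\cap(-\operatorname{int}C(x))=\emptyset$ | $G(y,x)\cap\operatorname{int}D(x)=\emptyset$ |

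We fix one row and write $S^p$ and $S^d$ for the primal and dual solution sets. The *dual sets* and the *violation sets* are
$$M(y)=\{x\in X:\text{the dual relation holds for }(x,y)\},\qquad P(x)=\{y\in X:x\notin M(y)\}.$$
Thus $S^d=\bigcap_{y\in X}M(y)$.

Lin [11, Theorem 4.1] gave conditions for $S^p=S^d\ne\emptyset$ in the strong type I case, with analogues for the other types. His semicontinuity and quasiconcavity assumptions make $M(y)$ closed and $P(x)$ convex. He also assumes maximal pseudomonotonicity and a coercivity condition. Finally, he needs a map $T$ with the KKM property such that the primal relation holds whenever $x\in T(y)$, and such that $\overline{T(A)}$ is compact for every compact $A$.

Related results weaken the closedness assumption [2, 8, 18], impose conditions only on dense sets [10], or treat abstract relations [12]. They still locate the solution in a set that is compact for a topology in which some closedness property holds. In an infinite-dimensional Banach space this is restrictive, since a norm continuous $T$ need not have relatively compact range and a nonconvex $M(y)$ need not be weakly closed. The usual remedies require convex dual sets [20] or a triangle inequality for the bifunction [15]. Minimax theorems with topological conditions on the level sets [6, 13] are also close to our subject.

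In this paper we use a different property. We ask for contractions $H(\cdot,y)$, depending continuously on $y$, such that
$$x\in M(y)\quad\Longrightarrow\quad [x,H(x,y)]\subseteq M(y).\tag{1}$$
For $H(x,y)=T(y)$, this says that $M(y)$ is star-shaped about $T(y)$, where $T$ is any continuous map. The sets $\{x:\langle Ax,y-x\rangle\ge0\}$ of a Karamardian pseudomonotone operator $A$ satisfy (1) with $H(x,y)=y$. In general, however, (1) is not a monotonicity condition, and $x$ and $y$ may even belong to different spaces.

In Section 3 we prove an intersection theorem under (1), assuming convex violation sets, a weakly compact convex set of test points, and a local uniformity condition. No compactness is required of the set of unknowns. We also allow (1) to hold only near the part of the test set where a compact $T$ is unavailable. Section 4 contains the resulting extension of Lin's theorem, and Section 5 gives applications. The invariance and uniformity conditions are a substitute for compactness and do not follow from Lin's hypotheses.

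Several ingredients are classical. We remove small slices from a weakly compact convex set as Namioka and Asplund do [14], and we use the Mayer–Vietoris sequence as in the topological Helly theorem. The connectedness argument is in the spirit of Sion [17], and the sets in (8) are Penot's petals [16].

## 2. Preliminaries

Following [4], $T:X\multimap X$ belongs to $\mathrm{KKM}(X,X)$ if $\{\overline{S(y)}:y\in X\}$ has the finite intersection property whenever $S:X\multimap X$ satisfies $T(\operatorname{co}N)\subseteq S(N)$ for all finite $N\subseteq X$.

Following [11], $F$ is *maximal pseudomonotone*, for the chosen type, if for all $x,y\in X$:

(a) the primal relation for $(x,y)$ implies $x\in M(y)$;

(b) if $x\in M(z)$ for all $z\in(x,y]$, then the primal relation holds for $(x,y)$.

These two implications immediately give $S^p=S^d$.

In the rest of this section and in Sections 3 and 5, we use the following setting. The set $W$ is a nonempty closed convex subset of a real Banach space, and $L$ is a nonempty weakly compact convex subset of a possibly different one. We are given $M:L\multimap W$, and we put $P(x)=\{y\in L:x\notin M(y)\}$. Topological terms refer to the norms unless we say "weakly", and $B(x,r)$ denotes a closed ball.

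**DEFINITION 2.1.** Let $\Lambda\subseteq L$ be closed and convex. The map $M$ is *contraction invariant on $\Lambda$* if there are $H:W\times\Lambda\to W$ and $k\in[0,1)$ such that

(i) $\|H(x,y)-H(x',y)\|\le k\|x-x'\|$ for $x,x'\in W$ and $y\in\Lambda$;

(ii) if $y_n\to y$ in $\Lambda$, then $H(\cdot,y_n)\to H(\cdot,y)$ uniformly on bounded subsets of $W$;

(iii) for $y\in\Lambda$, the set $M(y)$ is nonempty and satisfies (1).

**DEFINITION 2.2.** A set $V\subseteq W$ is *uniform* if there is $v\in L$ such that, for every $t\in(0,1)$, some $\varepsilon>0$ satisfies
$$\operatorname{dist}\big(x,M((1-t)y+tv)\big)\ge\varepsilon\quad\text{for all }x\in V,\ y\in P(x).\tag{2}$$
The map $M$ is *locally uniform* if every $x$ with $P(x)\neq\emptyset$ has a uniform neighborhood in $W$.

**PROPOSITION 2.3.** *Let $M(y)=\{x\in W:f(x,y)\ge0\}$, where $f:W\times L\to\mathbb R$. Suppose that*

(i) *$f(x,\cdot)$ is convex for each $x\in W$;*

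(ii) *each point of $W$ has a neighborhood on which the functions $f(\cdot,y)$, $y\in L$, are uniformly equicontinuous.*

*Then each $M(y)$ is closed, each $P(x)$ is convex, and $M$ is locally uniform.*

*Proof.* The first two assertions are clear. Suppose that $f(x_0,v)=-2\beta<0$. Choose $\rho>0$ such that on $W\cap B(x_0,2\rho)$ the equicontinuity holds and $f(\cdot,v)\le-\beta$. Put $V=W\cap B(x_0,\rho)$. For $x\in V$ and $y\in P(x)$, convexity gives $f(x,(1-t)y+tv)\le-t\beta$.

Choose $\varepsilon\in(0,\rho]$ such that $|f(x,z)-f(x',z)|<t\beta$ whenever $x\in V$, $x'\in W$, $z\in L$ and $\|x-x'\|<\varepsilon$. Then (2) holds. □

**REMARK.** This criterion applies to the vector problems through scalarization [5]. Let $Z$ be normed, let $D$ be constant, and let $e\in\operatorname{int}D$. The function $\xi(z)=\min\{s:z\in se-D\}$ is sublinear and Lipschitz. If $G$ has nonempty compact values, the four dual relations read $f(x,y)\ge0$, where $f(x,y)$ is respectively
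$$-\max\xi(G(y,x)),\quad-\min\xi(G(y,x)),\quad\max\xi(-G(y,x)),\quad\min\xi(-G(y,x)).$$
Condition (ii) holds if $G(y,\cdot)$ is locally Lipschitz for the Hausdorff metric, uniformly in $y$. For weak type II, condition (i) follows from the concavity assumed in [11, Theorem 4.5].

We use three known results.

**THEOREM 2.4** (Lindenstrauss and Troyanski; see [19]). *Every nonempty weakly compact convex subset $S$ of a Banach space has a strongly exposed point $y_0$. That is, some continuous linear functional $\ell$ attains its maximum over $S$ at $y_0$, and the diameter of $\{y\in S:\ell(y)\ge a\}$ tends to zero as $a\uparrow\ell(y_0)$.*

**THEOREM 2.5** (Kakutani, Fan and Glicksberg; see [1]). *An upper semicontinuous self-map of a nonempty compact convex subset of a Banach space, with nonempty compact convex values, has a fixed point.*

We use reduced singular homology, with $\widetilde H_{-1}(\emptyset)=\mathbb Z$. A space is *acyclic* if $\widetilde H_n$ vanishes for all $n\ge-1$. In particular, an acyclic space is nonempty and path connected.

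**LEMMA 2.6** (Mayer–Vietoris; see [7, Section 2.2]). *Let $U_1,U_2$ be open subsets of a topological space. If $U_2$ and $U_1\cup U_2$ are acyclic, then $\widetilde H_n(U_1\cap U_2)\to\widetilde H_n(U_1)$ is injective for all $n\ge-1$.*

For $n=-1$, this is the fact that two nonempty open sets with connected union must meet.

## 3. Existence theorems for contraction invariant maps

Suppose that each $P(x)$ is convex and that $M$ is contraction invariant on $\Lambda$. For $y\in\Lambda$, let $p(y)$ be the fixed point of $H(\cdot,y)$. The map $p$ is continuous, because
$$(1-k)\|p(y)-p(y')\|\le\|H(p(y),y)-H(p(y),y')\|.$$
Iterating $H(\cdot,y)$ from a point of $M(y)$ shows that $p(y)\in\overline{M(y)}$. For $x\in W$ and $y\in\Lambda$, define
$$g(x,y)=\operatorname{dist}(x,M(y)),\qquad\gamma(x,y)=\inf_{\eta>0}\ \sup\{g(x,y'):y'\in\Lambda,\ \|y'-y\|<\eta\}.$$
Then $0\le g(x,y)\le\gamma(x,y)\le\|x-p(y)\|$.

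**LEMMA 3.1.** *The function $\gamma$ has the following properties.*

(i) *$\gamma(\cdot,y)$ is 1-Lipschitz, and $\gamma(x,y)=0$ if $y\notin\overline{P(x)}$.*

(ii) *For $r>0$, the set $\{y\in\Lambda:\gamma(x,y)\ge r\}$ is convex and weakly compact.*

(iii) *For $x\in W$, $y,z\in\Lambda$ and $\lambda\in[0,1]$,*
$$\gamma\big((1-\lambda)x+\lambda H(x,z),y\big)\le(1-\lambda+\lambda k)\gamma(x,y)+\lambda\|H(x,z)-H(x,y)\|.\tag{3}$$

*Proof.* Part (i) follows from the definitions. For $s>0$, the set
$$\{y\in\Lambda:g(x,y)\ge s\}=\Lambda\cap\bigcap\{P(x'):x'\in W,\ \|x'-x\|<s\}$$
is convex. The set in (ii) is the intersection of the closures of these sets over $0<s<r$. It is therefore a closed convex subset of $L$.

For (iii), let $m\in M(y)$. By (1), the point $(1-\lambda)m+\lambda H(m,y)$ lies in $M(y)$. Its distance from $(1-\lambda)x+\lambda H(x,z)$ is at most
$$(1-\lambda+\lambda k)\|x-m\|+\lambda\|H(x,z)-H(x,y)\|.$$
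Taking the infimum over $m$ proves (3) with $g$ in place of $\gamma$. Since $H(x,\cdot)$ is continuous, we may pass to the upper limit in $y$. □

Fix $\varepsilon>0$ and a nonempty bounded closed convex set $\Omega\subseteq W$. For a closed convex set $S\subseteq\Lambda$, put
$$U(S)=\{x\in\Omega:\gamma(x,y)<\varepsilon\text{ for all }y\in S\}.$$
In particular, $U(\emptyset)=\Omega$. If $S\neq\emptyset$, Lemma 3.1 shows that $\max_{y\in S}\gamma(x,y)$ is attained and is Lipschitz in $x$. Hence $U(S)$ is open in $\Omega$. Weak compactness also gives
$$U\Big(\bigcap_iS_i\Big)=\bigcup_iU(S_i)\tag{4}$$
for every nonempty chain $(S_i)$ of closed convex subsets of $\Lambda$.

Given a continuous linear functional $\ell$ and a number $a$, let $S^-$, $S^0$ and $S^+$ be the parts of $S$ on which $\ell\le a$, $\ell=a$ and $\ell\ge a$. A convex subset of $S$ that meets both $S^-$ and $S^+$ also meets $S^0$. By Lemma 3.1(ii),
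$$U(S)=U(S^-)\cap U(S^+),\qquad U(S^0)=U(S^-)\cup U(S^+).\tag{5}$$

**THEOREM 3.2.** *In the setting above, let $A\subseteq\Lambda$ be closed and convex, with $H(\Omega\times A)\subseteq\Omega$. Then $U(A)$ is acyclic.*

*Proof.* Call a closed convex set $S\subseteq A$ *small* if
$$\|H(x,y)-H(x,z)\|\le(1-k)\varepsilon/2\quad\text{for all }x\in\Omega,\ y,z\in S.$$
We first show that $U(S)$ is contractible when $S$ is small. This is clear for $S=\emptyset$. Otherwise, fix $z\in S$ and put $h=H(\cdot,z)$.

For $x\in U(S)$ and $y\in S$, the right side of (3) is at most a convex combination of $\gamma(x,y)$ and $\varepsilon/2$. Thus $[x,h(x)]\subseteq U(S)$. Consequently every iterate $h^n$ is a self-map of $U(S)$ homotopic to the identity.

Since $\Omega$ is closed and invariant under $h$, it contains $p(z)$. Taking $x=p(z)$ and $\lambda=1$ in (3) gives $\gamma(p(z),y)\le\varepsilon/2$ for $y\in S$. So the convex set $\Omega\cap B(p(z),\varepsilon/4)$ lies in $U(S)$. It contains $h^n(\Omega)$ for large $n$, and hence $U(S)$ is contractible.

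Now suppose that some reduced cycle $\sigma$ in $U(A)$, of degree $n\ge-1$, does not bound there. Consider the closed convex sets $S\subseteq A$ for which $\sigma$ does not bound in $U(S)$. Singular chains have compact support, so by (4) this family is closed under intersections of chains. By Zorn's lemma it has a minimal member $S$. This member is nonempty, since $U(\emptyset)$ is acyclic.

Take $y_0\in S$ and $\ell$ from Theorem 2.4. By Definition 2.1(ii), we can choose $a<\ell(y_0)$ so that $S^+$ is small. Then $U(S^+)$ and $U(S^0)$ are acyclic. Since $S^-\ne S$, the cycle $\sigma$ bounds in $U(S^-)$. By (5) and Lemma 2.6 it bounds in $U(S)$, a contradiction. □

Theorem 3.2 provides approximate solutions. The next theorem provides exact ones.

**THEOREM 3.3.** *Let $Y\subseteq L$ be nonempty, closed and convex, let $\delta>0$, and put $\Lambda=\{y\in L:\operatorname{dist}(y,Y)\le\delta\}$. Suppose that*

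(i) *$P(x)$ is convex for each $x\in W$;*

(ii) *$M$ is contraction invariant on $\Lambda$;*

(iii) *$M$ is locally uniform.*

*Then $\overline{P(x_0)}\cap Y=\emptyset$ for some $x_0\in W$. In particular, if $Y=L$, then $\bigcap_{y\in L}M(y)\ne\emptyset$.*

*Proof.* Suppose that $Y$ meets $\overline{P(x)}$ for every $x\in W$. These sets are weakly compact, so Zorn's lemma gives a minimal closed convex set $Y_0\subseteq Y$ with the same property. Let $\ell$ strongly expose $y_0\in Y_0$, and write $p=p(y_0)$.

*Step 1: constants.* For $x\in W$, put
$$r(x)=\tfrac12\sup\{s\in(0,1]:W\cap B(x,s)\text{ is uniform}\}.$$
Every $P(x)$ is nonempty, so $r(x)>0$ by (iii). Subsets of uniform sets are uniform. Hence $W\cap B(x,r(x))$ is uniform and $r$ is $\frac12$-Lipschitz. Set
$$\rho=r(p)/5,\qquad k'=(1+k)/2,\qquad c=(1-k)/4.$$
Choose $\eta\in(0,\delta)$ such that $\|H(p,y)-p\|\le(1-k)\rho/2$ for all $y$ in $\Lambda_0=\Lambda\cap B(y_0,2\eta)$. Then
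$$\|H(u,y)-p\|\le k'\max\{\|u-p\|,\rho\}\quad\text{for }u\in W,\ y\in\Lambda_0.\tag{6}$$
Choose $a<\ell(y_0)$ with $Y_0^+\subseteq B(y_0,\eta)$. By the minimality of $Y_0$, the set
$$Q=\{x\in W:\overline{P(x)}\cap Y_0^-=\emptyset\}\tag{7}$$
is nonempty.

*Step 2: invariant domains.* If $\|x-p\|<2\rho$, put $\Omega(x)=W\cap B(p,2\rho)$. Otherwise, put
$$\Omega(x)=\{u\in W:c\|u-x\|+\|u-p\|\le\|x-p\|\}.\tag{8}$$
In both cases $\Omega(x)$ is bounded, closed and convex, and it contains $x$. We claim that $H(\Omega(x)\times\Lambda_0)\subseteq\Omega(x)$. For the ball, this follows from (6).

The set (8) contains $W\cap B(p,\rho)$, because $c\le1/4$ and $\|x-p\|\ge2\rho$. Let $u\in\Omega(x)$, $y\in\Lambda_0$ and $u'=H(u,y)$. If $\|u-p\|\le\rho$, then $u'\in W\cap B(p,\rho)$ by (6). If $\|u-p\|>\rho$, then (6) gives
$$c\|u'-u\|+\|u'-p\|\le(2c+k')\|u-p\|=\|u-p\|.$$
The triangle inequality now gives $u'\in\Omega(x)$.

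*Step 3: for each $x\in Q$ there is $x'\in Q\cap\Omega(x)$ with $\|x'-x\|=r(x)$.* Let $V=W\cap B(x,r(x))$, and take $v$ from Definition 2.2. Put $\varphi(y)=(1-t)y+tv$. Disjoint weakly compact sets are at a positive distance, so we can choose $t\in(0,1)$ with
$$t\operatorname{diam}L\le\eta,\qquad\varphi(Y_0^-)\cap\overline{P(x)}=\emptyset.$$
Let $\varepsilon$ be given by (2), and define $U$ using this $\varepsilon$ and $\Omega=\Omega(x)$.

The set $A=\varphi(Y_0)$ lies in $\Lambda$. Cutting it by $\ell$ at the level $(1-t)a+t\ell(v)$ gives $A^\pm=\varphi(Y_0^\pm)$, and $A^0\subseteq A^+\subseteq\Lambda_0$. By Step 2 and Theorem 3.2, $U(A^+)$ is nonempty and $U(A^0)$ is path connected. By Lemma 3.1(i), $x\in U(A^-)$.

Let $u\in V$ and $y\in\overline{P(u)}\cap Y_0$. Take $y_n\in P(u)$ converging to $y$. Since $\eta<\delta$, we have $\varphi(y_n)\in\Lambda$ for large $n$. By (2),
$$\gamma(u,\varphi(y))\ge\varepsilon.$$
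Such a $y$ exists for every $u\in V$. Therefore
$$V\cap U(A^-)\cap U(A^+)=\emptyset,\qquad V\cap U(A^-)\subseteq Q.\tag{9}$$

Join $x$ to a point of $U(A^+)$ by a path in $U(A^0)=U(A^-)\cup U(A^+)$. By (9), any initial arc contained in $V$ is covered by two disjoint relatively open sets. Being connected, it lies in $U(A^-)$ and misses $U(A^+)$. Thus the path must leave $V$. Its first point $x'$ at distance $r(x)$ from $x$ lies in $V\cap U(A^-)$, and hence in $Q\cap\Omega(x)$.

*Step 4: conclusion.* If $\|x-p\|<2\rho$, then $r(x)>4\rho\ge\operatorname{diam}\Omega(x)$. By Step 3, such an $x$ is not in $Q$. So $\Omega(x)$ is given by (8) for every $x\in Q$.

Iterating Step 3 yields points $x_n\in Q$ with
$$c\,r(x_n)=c\|x_{n+1}-x_n\|\le\|x_n-p\|-\|x_{n+1}-p\|.$$
Summing these inequalities shows that $(x_n)$ is Cauchy and that $r(x_n)\to0$. Its limit $x^*\in W$ satisfies $r(x^*)=0$, a contradiction. □

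Outside $Y$, a compact map can take the place of invariance.

**THEOREM 3.4.** *In addition to the assumptions of Theorem 3.3, suppose that*

(iv) *$M(y)$ is closed for each $y\in L$;*

(v) *$T:L\setminus Y\multimap W$ is upper semicontinuous, has nonempty compact convex values and relatively compact range, and satisfies $T(y)\subseteq M(y)$;*

(vi) *for $y\in\Lambda\setminus Y$, the set $M(y)$ is star-shaped about each point of $T(y)$.*

*Then $\bigcap_{y\in L}M(y)\neq\emptyset$.*

*Proof.* Suppose that every $P(x)$ is nonempty, and take $x_0$ from Theorem 3.3. Choose
$$0<\delta'<\min\{\delta,\operatorname{dist}(\overline{P(x_0)},Y)\}.$$
Let $\theta:L\to[0,1]$ be continuous, equal to 1 where $\operatorname{dist}(y,Y)\le\delta'/2$ and equal to 0 where $\operatorname{dist}(y,Y)\ge\delta'$. Define $\widetilde T(y)=\{x_0\}$ on $Y$, and
$$\widetilde T(y)=(1-\theta(y))T(y)+\theta(y)x_0\quad\text{for }y\in L\setminus Y.$$
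This map is upper semicontinuous with nonempty compact convex values. Its range lies in the compact convex set $K_0=\overline{\operatorname{co}}(\{x_0\}\cup T(L\setminus Y))\subseteq W$. If $\theta(y)>0$, then $y\in\Lambda$ and $x_0\in M(y)$. Hence (v) and (vi) give $\widetilde T(y)\subseteq M(y)$ for all $y\in L$.

We finish with Browder's selection argument [3]. Cover $K_0$ by finitely many relatively open sets $K_0\setminus M(y_i)$, and take a subordinate partition of unity $(\beta_i)$. The continuous map $s(x)=\sum_i\beta_i(x)y_i$ satisfies $s(x)\in P(x)$. Theorem 2.5 gives a point $x\in\widetilde T(s(x))\subseteq M(s(x))$, a contradiction. □

## 4. Existence theorems of generalized vector equilibrium problems

We return to the notation of Section 1.

**DEFINITION 4.1.** Let $L,W\subseteq X$ be nonempty, with $L$ convex. The pair $(L,W)$ is *admissible* if one of the following holds.

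(A) There is $T\in\mathrm{KKM}(X,X)$ such that $W=\overline{T(L)}$ is compact and the primal relation holds whenever $y\in L$ and $x\in T(y)$.

(B) The space $E$ is a Banach space with its norm topology, $W$ is closed and convex, and $L$ is weakly compact. Moreover, the map $y\mapsto M(y)\cap W$ on $L$ satisfies the assumptions of Theorem 3.4 for some $Y$, $\delta$ and $T$. No map $T$ is needed when $Y=L$.

**THEOREM 4.2.** *For any of the four types, suppose that*

(i) *each $M(y)$ is closed and each $P(x)$ is convex;*

(ii) *$F$ is maximal pseudomonotone;*

(iii) *there is a compact set $K\subseteq X$ such that, for every finite $N\subseteq X$, some admissible pair $(L,W)$ satisfies $N\subseteq L$ and*
$$P(x)\cap L\ne\emptyset\quad\text{whenever }x\in W\setminus K\text{ and }P(x)\neq\emptyset.$$

*Then $S^p=S^d\ne\emptyset$.*

*Proof.* We first show that $W\cap\bigcap_{y\in L}M(y)\ne\emptyset$ for every admissible pair. In case (B), this is Theorem 3.4.

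In case (A), put $S(y)=M(y)\cap W$ for $y\in L$, and $S(y)=X$ otherwise. Let $N\subseteq L$ be finite, $y\in\operatorname{co}N$ and $x\in T(y)$. By (ii), $y\notin P(x)$. Since $P(x)$ is convex, some point of $N$ is outside $P(x)$, so $x\in S(N)$. For $N\nsubseteq L$ we have $S(N)=X$. The KKM property and the compactness of $W$ now give the assertion.

Suppose that $S^d=\emptyset$. Given $N$, choose $(L,W)$ as in (iii), and take $x\in W\cap\bigcap_{y\in L}M(y)$. Then $P(x)\ne\emptyset$ and $P(x)\cap L=\emptyset$, so $x\in K$. Thus the compact sets $M(y)\cap K$ have the finite intersection property, which contradicts $S^d=\emptyset$. Finally, $S^p=S^d$ by (ii). □

When one test set suffices, neither a compact set $K$ nor closed dual sets are needed.

**THEOREM 4.3.** *Let $X$ be a closed convex subset of a Banach space, and let $L\subseteq X$ be nonempty, weakly compact and convex. For any of the four types, suppose that*

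(i) *$P(x)\cap L$ is convex for all $x$, and is nonempty whenever $P(x)$ is nonempty;*

(ii) *$M|_L:L\multimap X$ is contraction invariant on $L$ and locally uniform;*

(iii) *$F$ is maximal pseudomonotone.*

*Then $S^p=S^d\neq\emptyset$.*

*Proof.* Theorem 3.3, with $W=X$ and $Y=L$, gives an $x$ with $P(x)\cap L=\emptyset$. By (i), $x\in S^d$. By (iii), $S^p=S^d$. □

**REMARK.** Condition (v) of [11, Theorem 4.1] asks for a nonempty compact $K$ and compact convex sets $L_N\supseteq N$ such that $P(x)\cap L_N\ne\emptyset$ for $x\in T(L_N)\setminus K$. With $T(L_N)$ replaced by its closure, that theorem follows from Theorem 4.2, using the pairs $(L_N,\overline{T(L_N)})$ of type (A). The replacement changes nothing in [11, Corollaries 4.2 and 4.3], where $T(L_N)$ is compact. For general $T$, the printed statement fails, as the next example shows.

In all the examples, $Z=\mathbb R$, $C(x)=D(x)=[0,\infty)$, $F=f$ and $G(y,x)=-f(x,y)$. The primal and dual relations then coincide, so $F$ is maximal pseudomonotone.

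**EXAMPLE 4.4.** Let $X=\mathbb R^2$ and $G(y,x)=y_1-x_1-x_2(y_2-x_2)$. Define
$$T(y)=\{y\}\ \text{ if }y_2\neq0,\qquad T(y)=\{(y_1+s^2,s):0<s\le1\}\ \text{ if }y_2=0.$$
Since $y\in\overline{T(y)}$, the classical KKM lemma gives $T\in\mathrm{KKM}(X,X)$. The map $T$ sends bounded sets to bounded sets. The function $G$ is continuous, is affine in $y$, and vanishes when $x\in T(y)$.

Let $K=\{0\}$, and let $L_N\supseteq N$ be a closed disc of positive radius centered at the origin. If $y\in L_N$ and $x\in T(y)$, then $x_2\ne0$ and $y_2\in\{0,x_2\}$. The unique maximizer of $G(\cdot,x)$ on $L_N$ is a positive multiple of $(1,-x_2)$, so it differs from $y$. The maximum is therefore positive, and $P(x)\cap L_N\ne\emptyset$.

All the hypotheses of [11, Theorem 4.1] hold. However, $G(\cdot,x)$ is unbounded above for every $x$, so there is no solution.

**EXAMPLE 4.5.** This simple example separates contraction invariance from the usual assumptions. Let $B$ be the closed unit ball of $\ell^2$, and let $X=L=B\times[0,1]$. For $x=(u,w)$ and $y=(b,z)$, put
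$$f(x,y)=\|u-b\|^2+z-w,\qquad H(x,y)=\big((u+b)/2,\ z\big).$$
Since $(1-\lambda/2)^2\ge1-\lambda$,
$$f((1-\lambda)x+\lambda H(x,y),y)\ge(1-\lambda)f(x,y).$$
Also $y\in M(y)$, so Proposition 2.3 and Theorem 4.3 apply.

The solution set $B\times\{0\}$ is not norm compact. If $(e_n)$ is the standard basis, then $(e_n,1)\in M(y)$ for each fixed $y$ and all large $n$. Thus the nonsolution $(0,1)$ lies in the weak closure of every $M(y)$. With $T$ the identity, Lin's theorem therefore applies in neither topology, and even the transfer closedness of [18] fails in the weak topology.

Moreover, $M(0)=\{(u,w)\in X:w\le\|u\|^2\}$ is not star-shaped about any point. Nor is $f$ quasimonotone, since $f(x,y)=f(y,x)>0$ when $w=z$ and $u\neq b$.

**EXAMPLE 4.6.** Let $X=L=B$ and $f(x,y)=\|x-y\|-\frac12$. Proposition 2.3 applies, but there is no solution. Let $R$ be a continuous retraction of $B$ onto its sphere [9]. Put $T(y)=-R(2y)$ for $\|y\|\le\frac12$, and $T(y)=-y/\|y\|$ otherwise. Then $T$ is a continuous selection of $M$. Also, $H(x,y)=x$ satisfies Definition 2.1 with $k=1$. So neither a continuous selection nor a nonexpansive $H$ can replace contraction invariance in Theorem 4.3.

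Weak compactness of $L$ cannot be replaced by closedness and boundedness either. To see this, let $X=L$ be the unit ball of $c_0$, and take $f(x,y)=\sum_n2^{-n}(y_n-x_n)$ and $H(x,y)=y$.

## 5. Applications to semi-infinite programming

In [11], the equilibrium theorem supplies a feasible point for a semi-infinite program on a compact convex set. We obtain feasibility on an arbitrary closed convex subset $W$ of a Banach space, with constraints indexed by a weakly compact convex set $L$.

**THEOREM 5.1.** *Let $f:W\times L\to\mathbb R$ satisfy (i) and (ii) of Proposition 2.3. Suppose that $y\mapsto\{x\in W:f(x,y)\ge0\}$ is contraction invariant on $L$. Then the feasible set*
$$\{x\in W:f(x,y)\ge0\text{ for all }y\in L\}$$
*is nonempty and closed. The invariance assumption holds, in particular, if each constraint set is star-shaped about $T(y)$ for some continuous $T:L\to W$.*

*Proof.* Apply Proposition 2.3 and Theorem 3.3 with $Y=L$. For the last assertion, take $H(x,y)=T(y)$. □

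**COROLLARY 5.2.** *Let $T:L\to W$ be bounded and continuous, and let $b:L\to[0,\infty)$. Let $q$ be a real function on the Banach space containing $W$ that is positively homogeneous of degree $m>0$ and Lipschitz on bounded sets. Suppose that $y\mapsto q(x-T(y))+b(y)$ is convex for each $x\in W$. Then there is $\bar x\in W$ such that*
$$q(\bar x-T(y))+b(y)\ge0\quad\text{for all }y\in L.$$

*Proof.* For $s\in[0,1]$ and every vector $d$, we have $q(sd)+b(y)\ge s^m(q(d)+b(y))$. Each constraint set thus contains $T(y)$ and is star-shaped about it. The constraints are locally Lipschitz in $x$, uniformly in $y$, so Theorem 5.1 applies. □

For instance, $q$ may be an indefinite continuous quadratic form.

We do not know whether local uniformity can be omitted from Theorem 3.3 when the sets $M(y)$ are closed. Without it, we still obtain a minimax inequality, which requires no semicontinuity of $f$ in $y$.

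**THEOREM 5.3.** *Let $W$ be bounded, $f:W\times L\to\mathbb R$ and $\alpha\in\mathbb R$. Suppose that*

(i) *$f(x,\cdot)$ is quasiconvex for each $x\in W$;*

(ii) *the functions $f(\cdot,y)$, $y\in L$, are uniformly equicontinuous on $W$;*

(iii) *$M(y)=\{x\in W:f(x,y)\ge\alpha\}$ is contraction invariant on $L$.*

*Then $\sup_{x\in W}\inf_{y\in L}f(x,y)\ge\alpha$.*

*Proof.* By (i), the sets $P(x)$ are convex. For each $\varepsilon>0$, Theorem 3.2 with $\Omega=W$ and $A=\Lambda=L$ gives an $x\in W$ such that $\operatorname{dist}(x,M(y))<\varepsilon$ for all $y\in L$. Now use (ii) and let $\varepsilon\to0$. □

## References

1. Aliprantis, C.D. and Border, K.C. (2006), *Infinite Dimensional Analysis*, 3rd ed., Springer, Berlin.
2. Brezis, H., Nirenberg, L. and Stampacchia, G. (1972), A remark on Ky Fan's minimax principle, *Bollettino della Unione Matematica Italiana*, 6, 293–300.
3. Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Mathematische Annalen*, 177, 283–301.
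4. Chang, T.H. and Yen, C.L. (1996), KKM property and fixed point theorems, *Journal of Mathematical Analysis and Applications*, 203, 224–235.
5. Gerth, C. and Weidner, P. (1990), Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications*, 67, 297–320.
6. Greco, G.H. and Horvath, C.D. (2002), A topological minimax theorem, *Journal of Optimization Theory and Applications*, 113, 513–536.
7. Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press, Cambridge.
8. He, W. and Yannelis, N.C. (2017), Equilibria with discontinuous preferences: new fixed point theorems, *Journal of Mathematical Analysis and Applications*, 450, 1421–1433.
9. Kakutani, S. (1943), Topological properties of the unit sphere of a Hilbert space, *Proceedings of the Imperial Academy, Tokyo*, 19, 269–271.
10. László, S. and Viorel, A. (2015), Densely defined equilibrium problems, *Journal of Optimization Theory and Applications*, 166, 52–75.
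11. Lin, L.J. (2005), Existence results for primal and dual generalized vector equilibrium problems with applications to generalized semi-infinite programming, *Journal of Global Optimization*, 33, 579–595.
12. Luc, D.T. (2008), An abstract problem in variational analysis, *Journal of Optimization Theory and Applications*, 138, 65–76.
13. McClendon, J.F. (1983), Minimax and variational inequalities for compact spaces, *Proceedings of the American Mathematical Society*, 89, 717–721.
14. Namioka, I. and Asplund, E. (1967), A geometric proof of Ryll-Nardzewski's fixed point theorem, *Bulletin of the American Mathematical Society*, 73, 443–445.
15. Oettli, W. and Théra, M. (1993), Equivalents of Ekeland's principle, *Bulletin of the Australian Mathematical Society*, 48, 385–392.
16. Penot, J.-P. (1986), The drop theorem, the petal theorem and Ekeland's variational principle, *Nonlinear Analysis*, 10, 813–822.
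17. Sion, M. (1958), On general minimax theorems, *Pacific Journal of Mathematics*, 8, 171–176.
18. Tian, G. (1992), Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity, *Journal of Mathematical Analysis and Applications*, 170, 457–471.
19. Troyanski, S.L. (1971), On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Mathematica*, 37, 173–180.
20. Žitković, G. (2010), Convex compactness and its applications, *Mathematics and Financial Economics*, 3, 1–12.
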